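# A smoothing SQP method for nonlinear programs with exact, non-Lipschitz stability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong, Qi, Wu and Wu proved global convergence of a smoothing SQP method for programs with a locally Lipschitz stability constraint, assuming that the penalty parameter settles. We extend their theorem, for a modified method, to the exact constraint on the real parts of the eigenvalues, which is not Lipschitz. Suppose that the Hessian approximations are bounded and uniformly positive definite, the iterates are bounded, and an extended Mangasarian–Fromovitz condition holds at their accumulation points. Then the penalty parameter settles, and all accumulation points of a specified subsequence are KKT points with a real matrix multiplier in an explicit cone. The multiplier lies in the cone of limiting and horizon subgradients of the spectral abscissa if the Jordan blocks of each active eigenvalue differ in size by at most one. For sufficiently smooth data, a randomized version achieves this almost surely for every Jordan structure.

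**Keywords** Stability constraint · Spectral abscissa · Non-Lipschitz optimization · Smoothing SQP method · Global convergence

## 1 Introduction

We study the nonlinear program with stability constraints

$$
\min f(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le 0,\quad \alpha(A(z))\le-\delta. \tag{1.1}
$$

Here $z=(x,u)\in\mathbb R^m$ collects the state and control variables, and $\delta>0$. The functions $f$, $h$ and $A:\mathbb R^m\to\mathbb R^{n\times n}$ are continuously differentiable, and $g$ is locally Lipschitz. The *spectral abscissa* $\alpha(X)$ is the largest real part of an eigenvalue of $X$. In optimal power flow, $A(z)$ is the Jacobian of the dynamics, and the last constraint is small-signal stability with margin $\delta$.

Tong, Qi, Wu and Wu [16] replace this constraint by locally Lipschitz sufficient conditions, built from $A+A^T$ or from a Cayley transform. Their main result [16, Theorem 5.1] assumes that the penalty parameter is eventually constant. It shows that the accumulation points of a certain subsequence of smoothing SQP iterates are stationary in Clarke's sense. The replacement can be costly: for the swing equation in Sect. 6, both sufficient conditions are infeasible although (1.1) has a solution. The exact constraint is hard because $\alpha$ is not Lipschitz at multiple active eigenvalues, and optimization tends to produce such eigenvalues [4].

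Later convergence results do not remove this difficulty. Xu, Ye and Zhang [18] weakened the constraint qualification for smoothing SQP, and Curtis and Overton [8] combined SQP with gradient sampling. Both theories need Lipschitz functions, although the second method has been applied to (1.1) in [14]. Burke and Lin [6] extended gradient sampling to directionally Lipschitz functions and noted that this class does not capture nonsymmetric spectral functions. The spectral abscissa method in [13] comes without a convergence analysis. The augmented Lagrangian theory in [12] allows non-Lipschitz terms, but leaves them inside the subproblems.

We use the smoothed spectral abscissa of Vanbiervliet, Vandereycken, Michiels, Vandewalle and Diehl [17]. What has to be understood is the behaviour of its possibly unbounded gradients as the smoothing disappears. The subgradients of $\alpha$ itself were described by Burke and Overton [7] for nonderogatory and for semisimple active eigenvalues, and by Grundel and Overton [11] for Jordan blocks of sizes two and one. A different, nonsmooth regularization is analysed near nonderogatory matrices in [5].

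The paper makes two contributions.

First, we show that all limits of scaled smoothed gradients lie in an explicit cone, at every matrix. If the Jordan blocks of each active eigenvalue differ in size by at most one, these limits form exactly the cone of limiting and horizon subgradients (Theorem 2.1).

Second, we extend [16, Theorem 5.1] to (1.1), for a modified algorithm with bounded, uniformly positive definite Hessian approximations and a consistent smoothing of $g$. No Lipschitz condition on $\alpha\circ A$ and no assumption on the penalty parameter is needed. Accumulation points of a specified subsequence are KKT points or violate a constraint qualification (Theorem 5.1). For sufficiently smooth data and bounded iterates, a randomized version almost surely yields multipliers in the limiting cone for every Jordan structure (Theorem 5.2). The data need not be generic or semialgebraic.

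Section 2 treats the constraint and its smoothing, and Sect. 3 the optimality conditions. The algorithm is stated in Sect. 4 and analysed in Sect. 5. An example and conclusions follow in Sects. 6 and 7.

## 2 The exact stability constraint

### 2.1 Subgradients of the spectral abscissa

An eigenvalue of $X\in\mathbb C^{n\times n}$ is *active* if its real part is $\alpha(X)$, and *nonderogatory* if it has only one Jordan block. We use the Frobenius norm. Real linear forms are written $E\mapsto\operatorname{Re}\operatorname{tr}(ZE)$, so our subgradients are the conjugate transposes of those in [7]. Thus $Z$ is a *regular subgradient* at $X$ if

$$
\alpha(X+E)\ge\alpha(X)+\operatorname{Re}\operatorname{tr}(ZE)-o(\|E\|).
$$

Let $\mathcal N(X)$ be the set of limits of $t_kZ_k$, where $t_k\ge0$, $X_k\to X$, and $Z_k$ is a regular subgradient at $X_k$. Regular subgradients have trace one, because $\alpha(X+sI)=\alpha(X)+\operatorname{Re}s$. Hence the elements of $\mathcal N(X)$ of trace one are the limiting subgradients, and those of trace zero are the horizon subgradients [15]. The graph of $\mathcal N$ is closed and semialgebraic.

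The following cone is modelled on the conditions in [7].

**Definition 2.1** The cone $\mathcal C(X)$ consists of the matrices $Z$ with these properties.

- (C1) $ZX=XZ$, and $Z$ vanishes on the generalized eigenspaces of the inactive eigenvalues of $X$.
- (C2) The eigenvalues of $Z$ are real and nonnegative.
- (C3) Suppose that $X=\lambda I+N$ is a single Jordan block on a joint generalized eigenspace of $X$ and $Z$ of dimension at least two. Write $Z=\theta_1I+\theta_2N+\cdots$ on that space. Then $\operatorname{Re}\theta_2\ge0$.

**Lemma 2.1** [7, Theorem 7.2] *If all active eigenvalues of $X$ are nonderogatory, the regular subgradients at $X$ are exactly the elements of $\mathcal C(X)$ of trace one.*

Let $\Pi$ be the spectral projector of the active eigenvalues. In the situation of Lemma 2.1, if $Z\in\mathcal C(X)$ and $\eta>0$, then $Z+\eta\Pi$ is a positive multiple of a regular subgradient. Therefore

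$$
\mathcal C(X)\subset\mathcal N(X)\quad\text{if all active eigenvalues are nonderogatory.} \tag{2.1}
$$

### 2.2 Smoothing function of the spectral abscissa

For $s>\alpha(X)$ put $B=X-sI$, and let $P,Q\succ0$ solve

$$
BP+PB^*=-I,\qquad B^*Q+QB=-I. \tag{2.2}
$$

Then

$$
\gamma(X,s):=\operatorname{tr}P=\operatorname{tr}Q=\int_0^\infty e^{-2st}\|e^{tX}\|^2dt\ \ge\ \frac1{2(s-\alpha(X))}.
$$

As a function of $s$, $\gamma$ is convex and decreases strictly from $\infty$ to $0$. Following [17], let $\alpha_\epsilon(X)$ be the solution $s$ of $\gamma(X,s)=1/\epsilon$. With $P,Q$ taken at this $s$, put

$$
Z_\epsilon(X)=PQ/\operatorname{tr}(PQ).
$$

Both maps are semialgebraic in $(\epsilon,X)$, and $Z_\epsilon(X)$ is real for real $X$. Part (i) of the next lemma is from [17].

**Lemma 2.2**

(i) *$\alpha_\epsilon$ is smooth, with derivative $E\mapsto\operatorname{Re}\operatorname{tr}(Z_\epsilon(X)E)$.*

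(ii) *If $X_k\to X$ and $\epsilon_k\to0$, then, with the corresponding $P_k,Q_k$,*

$$
\alpha_{\epsilon_k}(X_k)\to\alpha(X),\qquad \epsilon_k\operatorname{tr}(P_kQ_k)\to\infty,\qquad \epsilon_kZ_{\epsilon_k}(X_k)\to0.
$$

(iii) *$Z_\epsilon(X+\mathrm i\tau Z_\epsilon(X))=Z_\epsilon(X)$ for all real $\tau$.*

*Proof* (i) Differentiate the first equation of (2.2), multiply by $Q$ and take traces. This gives $d\gamma=2\operatorname{Re}\operatorname{tr}(PQ\,dX)-2\operatorname{tr}(PQ)\,ds$. Now apply the implicit function theorem.

(ii) Put $s_k=\alpha_{\epsilon_k}(X_k)$ and fix $\eta>0$. Since $\gamma(X_k,\alpha(X)+\eta)$ has a finite limit, we have $\alpha(X_k)<s_k<\alpha(X)+\eta$ for large $k$. Hence $s_k\to\alpha(X)$. By convexity,

$$
2\epsilon_k\operatorname{tr}(P_kQ_k)\ge\frac{1-\epsilon_k\gamma(X_k,s_k+\eta)}{\eta}\to\frac1\eta .
$$

As $\eta$ is arbitrary, the second limit follows. The third follows from it and $\|P_kQ_k\|\le\epsilon_k^{-2}$.

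(iii) For real $t$, the matrix $B+\mathrm itPQ$ satisfies (2.2) with the same $P$ and $Q$. By Lyapunov's theorem its spectral abscissa is negative. So $s$, $P$ and $Q$ do not change. □

### 2.3 Limits of the smoothed gradients

Let $\mathcal D(X)$ be the set of limits of $t_kZ_{\epsilon_k}(X_k)$, where $t_k\ge0$, $X_k\to X$ and $\epsilon_k\to0$. It is a cone, and its graph is closed by a diagonal argument. Lemma 2.2(iii) gives

$$
Z\in\mathcal D(X)\ \Longrightarrow\ Z\in\mathcal D(X+\mathrm i\tau Z)\quad(\tau\in\mathbb R). \tag{2.3}
$$

We shall change bases in the equations

$$
BP+PB^*=-U,\qquad B^*Q+QB=-V. \tag{2.4}
$$

For invertible $S$, they are preserved when $(B,P,Q,U,V)$ is replaced by

$$
(S^{-1}BS,\ S^{-1}PS^{-*},\ S^*QS,\ S^{-1}US^{-*},\ S^*VS).
$$

The product $PQ$ then becomes $S^{-1}PQS$. The next lemma supplies the sign in (C3).

**Lemma 2.3** *Let $B_k\to N$, where $N$ is nilpotent with a single Jordan block of order $r\ge2$. Let $P_k,Q_k\succ0$ satisfy (2.4), where $U_k,V_k$ have positive definite limits. If $\kappa_k\ge0$ and $\kappa_kP_kQ_k\to Z=\theta_1I+\theta_2N+\cdots$, then $\operatorname{Re}\theta_2\ge0$.*

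*Proof* Change basis by $U_k^{1/2}$ times a unitary matrix, and pass to a subsequence on which these changes converge. We may then assume that $U_k=I$ and $P_k=\operatorname{diag}(p_1,\dots,p_r)$ with $p_1\ge\dots\ge p_r$. We drop the index $k$, and write $b_{jl},q_{jl},v_{jl}$ for the entries of $B,Q,V$.

The matrix $H=P^{-1/2}BP^{1/2}$ satisfies $H+H^*=-P^{-1}$. Thus $\operatorname{tr}P^{-1}=-2\operatorname{Re}\operatorname{tr}B\to0$. Moreover,

$$
\|H\|^2=-\operatorname{tr}B^2-\operatorname{tr}(HP^{-1})\le|\operatorname{tr}B^2|+\|H\|\,\|P^{-1}\|,
$$

so $H\to0$. Since $H_{jl}=b_{jl}\sqrt{p_l/p_j}$, the limit $N$ is strictly upper triangular. Its superdiagonal entries are nonzero because $N^{r-1}\ne0$. Using $H_{j,j+1}\to0$, we obtain

$$
p_{j+1}/p_j\to0\qquad(1\le j<r). \tag{2.5}
$$

Next, (2.4) gives $\operatorname{tr}Q=\operatorname{tr}(VP)=O(p_1)$. Since $p_1\to\infty$, every cluster point $Q_\infty$ of $Q/p_1$ satisfies $N^*Q_\infty+Q_\infty N=0$. The $(1,2)$ entry of this equation is $(Q_\infty)_{11}N_{12}=0$. Hence $q_{11}/p_1\to0$.

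The first equation of (2.4) gives $2\operatorname{Re}b_{11}=-1/p_1$, and $b_{l1}=-(p_l/p_1)\bar b_{1l}$ for $l\ge2$. The $(1,1)$ entry of the second is $2\operatorname{Re}\sum_lq_{1l}b_{l1}=-v_{11}$. Therefore, for large $k$,

$$
2\operatorname{Re}\sum_{l\ge2}\frac{p_l}{p_1}\,q_{1l}\bar b_{1l}=v_{11}-\frac{q_{11}}{p_1}>0 .
$$

Multiplication by $\kappa p_1^2/(2p_2)$ yields

$$
\operatorname{Re}\sum_{l\ge2}\frac{p_l}{p_2}\,(\kappa PQ)_{1l}\,\bar b_{1l}\ge0 .
$$

By (2.5), only the term $l=2$ survives in the limit. Thus $0\le\operatorname{Re}(Z_{12}\bar N_{12})=|N_{12}|^2\operatorname{Re}\theta_2$. □

Let $G(Y)\ge0$ be the Gram determinant of $I,Y,\dots,Y^{n-1}$. It is positive exactly when all eigenvalues of $Y$ are nonderogatory. Put

$$
\Gamma(X,Z)=\int_0^1G(X+\mathrm i\tau Z)\,d\tau .
$$

This is a polynomial in the real and imaginary parts of $X$ and $Z$. It is positive exactly when $\tau\mapsto G(X+\mathrm i\tau Z)$ is a nonzero polynomial. In particular, positivity is preserved under positive scaling of $Z$.

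**Theorem 2.1** *Let $X\in\mathbb C^{n\times n}$.*

(i) *$\mathcal N(X)\subset\mathcal D(X)\subset\mathcal C(X)$.*

(ii) *The three cones coincide if, for each active eigenvalue, the sizes of its Jordan blocks differ by at most one.*

(iii) *If $Z\in\mathcal D(X)$ and $\Gamma(X,Z)>0$, then $Z\in\mathcal N(X)$.*

*Proof* (i) The first inclusion is standard. A regular subgradient $Z$ is the derivative at $X$ of a $C^1$ function $\psi$ such that $\alpha-\psi$ has a strict local minimum at $X$ [15, Proposition 8.5]. By Lemma 2.2(ii), minimizers $X_\epsilon$ of $\alpha_\epsilon-\psi$ over a small ball tend to $X$. Hence $Z_\epsilon(X_\epsilon)\to Z$. Closedness of the graph of $\mathcal D$ gives $\mathcal N(X)\subset\mathcal D(X)$.

For the second inclusion, let $Z_k=t_kZ_{\epsilon_k}(X_k)=\kappa_kP_kQ_k\to Z$, and put $B_k=X_k-\alpha_{\epsilon_k}(X_k)I$. The numbers $t_k=\operatorname{tr}Z_k$ are bounded, and $\operatorname{tr}P_k=\operatorname{tr}Q_k=1/\epsilon_k$. By Lemma 2.2(ii),

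$$
\kappa_kP_k\to0,\qquad\kappa_kQ_k\to0. \tag{2.6}
$$

From (2.2) we get $B_kZ_k-Z_kB_k=\kappa_k(P_k-Q_k)$, so $Z$ commutes with $X$. A product of two positive definite matrices has positive eigenvalues, so (C2) holds.

Let $\lambda_j$ be the distinct eigenvalues of $X$. By continuity of spectral projectors, there are changes of basis with an invertible limit that make $B_k$ block diagonal, with one block for each $\lambda_j$. In these bases (2.4) holds, and $U_k,V_k$ have positive definite limits.

The $(j,l)$ block of $P_k$ solves a Sylvester equation whose limiting operator has the single eigenvalue $\lambda_j+\bar\lambda_l-2\alpha(X)$. This number is nonzero unless $j=l$ and $\lambda_j$ is active. Hence all blocks of $P_k$ except the active diagonal ones are bounded, and the same holds for $Q_k$. By (2.6), $Z$ is block diagonal, its inactive blocks vanish, and its active blocks are

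$$
Z_{jj}=\lim\kappa_k(P_k)_{jj}(Q_k)_{jj}.
$$

This proves (C1).

Suppose that $\lambda_j$ is active, multiple and nonderogatory. Subtracting $\mathrm i(\operatorname{Im}\lambda_j)I$ from the $j$th block of $B_k$ does not affect the $j$th diagonal block of (2.4). Lemma 2.3 then gives $\operatorname{Re}\theta_2\ge0$ on this block.

Now take any joint generalized eigenspace as in (C3). We may assume that $\lambda$ is active. For small real $\tau\ne0$, this space is the whole generalized eigenspace of $X+\mathrm i\tau Z$ for the active eigenvalue $\lambda+\mathrm i\tau\theta_1$. The nilpotent part there is $N'=(1+\mathrm i\tau\theta_2)N+\cdots$, which has a single block, and

$$
Z=\theta_1I+\frac{\theta_2}{1+\mathrm i\tau\theta_2}N'+\cdots .
$$

By (2.3) and the case just proved, $\operatorname{Re}[\theta_2/(1+\mathrm i\tau\theta_2)]\ge0$. Letting $\tau\to0$ gives (C3).

(ii) Let $Z\in\mathcal C(X)$, and split the active subspace into joint generalized eigenspaces. On one of them write $X=\lambda I+N$ and $Z=\theta I+M$, where $N,M$ are commuting nilpotent matrices. The block sizes of $N$ are among those of $X$ at $\lambda$, so they differ by at most one. If $N$ has a single block, leave $N$ and $M$ unchanged.

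If $N$ has $q\ge2$ blocks, it is similar to the $q$th power of a single nilpotent Jordan block. So some single-block nilpotent matrix commutes with $N$. The nilpotent matrices commuting with $N$ form an irreducible variety [2]. Indeed, modulo its radical the commutant is a product of full matrix algebras, so this variety is a product of nilpotent cones and a linear space. The single-block matrices form a nonempty Zariski open subset of it, and are therefore dense in it.

Replace $M$ by a nearby single-block $M'$ from this variety. Then $N$ is a polynomial in $M'$ without constant or linear term. Replace $N$ by $N'=N+\mathrm i\eta M'$ with $\eta>0$ small. The matrix $N'$ has a single block, and $M'=(\mathrm i\eta)^{-1}N'+\cdots$. So (C3) holds on this space.

Finally, shift the eigenvalues $\lambda$ on the different joint spaces by small imaginary numbers to make them distinct. We obtain $(X',Z')$ arbitrarily close to $(X,Z)$, with $Z'\in\mathcal C(X')$ and all active eigenvalues of $X'$ nonderogatory. By (2.1) and closedness, $Z\in\mathcal N(X)$.

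(iii) For all small $\tau\ne0$, the eigenvalues of $X+\mathrm i\tau Z$ are nonderogatory. By (2.3), (i) and (2.1), we have $Z\in\mathcal N(X+\mathrm i\tau Z)$. Let $\tau\to0$. □

## 3 Optimality conditions

### 3.1 Conditions for the non-Lipschitz problem

For real $Z$, let $A'(z)^\#Z\in\mathbb R^m$ have the components $\operatorname{tr}(Z\,\partial A(z)/\partial z_j)$. Write $\partial g_i$ for Clarke's generalized gradient. Consider the system

$$
\begin{gathered}
\rho\nabla f(z)+h'(z)^T\nu+\sum_i\mu_i\zeta_i+A'(z)^\#Z=0,\\
\zeta_i\in\partial g_i(z),\qquad \mu_i\ge0,\qquad \mu_i=0\ \text{ if }g_i(z)<0,\qquad \nu_jh_j(z)\ge0,\\
Z\in\mathcal C(A(z))\cap\mathbb R^{n\times n},\qquad Z=0\ \text{ if }\alpha(A(z))<-\delta .
\end{gathered} \tag{3.1}
$$

**Definition 3.1** A feasible point $z$ is a *KKT point* if (3.1) has a solution with $\rho=1$. A point $z$, feasible or not, is *singular* if (3.1) has a solution with $\rho=0$ and $(\nu,\mu,Z)\ne0$. If the solution can be chosen with $Z\in\mathcal N(A(z))$, we speak of a *limiting* KKT point or a *limiting* singular point.

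Nonsingularity is our constraint qualification. It is the dual form of the Mangasarian–Fromovitz condition, extended to infeasible points. It matters that $Z$ is real, since purely imaginary matrices annihilate all real perturbations.

**Proposition 3.1** *Let $z$ be a KKT point. Suppose that the active eigenvalues of $A(z)$ are nonderogatory and that each $g_i$ is Clarke regular at $z$. Then $\nabla f(z)^Td\ge0$ for every $d$ in the tangent cone of the feasible set.*

*Proof* Let $z+t_kd^k$ be feasible, with $t_k\downarrow0$ and $d^k\to d$. Then $h'(z)d=0$ and $\mu_i\zeta_i^Td\le0$. If $Z\ne0$, the stability constraint is active, and Lemma 2.1 gives $\operatorname{tr}((Z+\eta\Pi)A'(z)d)\le0$ for all $\eta>0$. Let $\eta\to0$ and use (3.1). □

### 3.2 Conditions for the smoothing problems

From now on, $g$ has a smoothing with the consistency property used in [16, Proposition 2.1].

**(H1)** The functions $g_i(\epsilon,\cdot)$ are $C^1$ for $\epsilon>0$. If $z^k\to z$ and $\epsilon_k\to0$, then $g_i(\epsilon_k,z^k)\to g_i(z)$. Moreover, the gradients $\nabla g_i(\epsilon_k,z^k)$ are bounded and their cluster points lie in $\partial g_i(z)$.

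For a $C^1$ constraint, take $g_i(\epsilon,\cdot)=g_i$. Given $\epsilon,\rho>0$ and a perturbation $(E,w)\in\mathbb R^{n\times n}\times\mathbb R^m$, put

$$
c_0(z)=\alpha_\epsilon(A(z)+E)+\delta .
$$

Let $c_1,\dots,c_l$ list the functions $g_i(\epsilon,\cdot)$, $h_j$ and $-h_j$. With $[t]_+=\max\{t,0\}$, the merit function is

$$
\Theta(z)=\rho f(z)+w^Tz+\sum_{i=0}^l[c_i(z)]_+ . \tag{3.2}
$$

Thus $1/\rho$ is the penalty parameter.

**Proposition 3.2** *Under (H1), every local minimizer of (1.1) is a KKT point or is singular.*

*Proof* Let $\bar z$ minimize $f$ over the feasible part of a closed ball centred at $\bar z$, and put $\hat f=f+\|\cdot-\bar z\|^2$. Take $(E,w)=0$ and $\rho_k\downarrow0$. Choose $\epsilon_k\downarrow0$ so that $\sum_i[c_i]_+$ differs on the ball by at most $\rho_k^2$ from its unsmoothed version $v$. A minimizer $z^k$ of $\rho_k\hat f+\sum_i[c_i]_+$ over the ball satisfies

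$$
\rho_k\hat f(z^k)+v(z^k)\le\rho_k\hat f(\bar z)+2\rho_k^2 .
$$

Hence $z^k\to\bar z$.

For large $k$ we have $\rho_k\nabla\hat f(z^k)+\sum_iy_i^k\nabla c_i(z^k)=0$, where $y_i^k\ge0$ and $y_i^k=0$ if $c_i(z^k)<0$. Let $\nu_j^k$ be the difference of the multipliers of $h_j$ and $-h_j$, and let $\mu^k$ collect those of $g$. Put $Z_k=y_0^kZ_{\epsilon_k}(A(z^k))$. Divide by the norm of $(\rho_k,\nu^k,\mu^k,Z_k)$ and pass to a convergent subsequence. By (H1) and Theorem 2.1(i), the limit is a nonzero solution of (3.1) with $\rho\ge0$. □

Now let $(z^k,\epsilon_k,\rho_k,E_k,w_k)\to(z,0,\rho,E,w)$. Write $c_i^k$ and $\nabla c_i^k$ for the values and gradients at $z^k$ with the $k$th parameters. Suppose that $y^k\in[0,1]^{l+1}$ satisfies

$$
\rho_k\nabla f(z^k)+w_k+\sum_iy_i^k\nabla c_i^k\to0,\qquad
\sum_i\big([c_i^k]_+-y_i^kc_i^k\big)\le\epsilon_k . \tag{3.3}
$$

Every term of the last sum is nonnegative. Put

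$$
X_k=A(z^k)+E_k,\qquad Z_k=y_0^kZ_{\epsilon_k}(X_k). \tag{3.4}
$$

Let $X=A(z)+E$, and let $\bar c_i$ be the unsmoothed constraints with perturbation $E$.

**Lemma 3.1** *Along a subsequence, $y^k\to y$ with $y_i\bar c_i(z)=[\bar c_i(z)]_+$, and $\nabla c_i^k\to\zeta_i\in\partial\bar c_i(z)$ for $i\ge1$. Moreover, one of the following holds with a real $Z\in\mathcal D(X)$.*

(a) *$Z_k\to Z$ and $\operatorname{tr}Z=y_0$. We have $Z=0$ if $\bar c_0(z)<0$, and*

$$
\rho\nabla f(z)+w+\sum_{i\ge1}y_i\zeta_i+A'(z)^\#Z=0 .
$$

(b) *$\|Z_k\|\to\infty$ and $Z_k/\|Z_k\|\to Z$. The matrix $Z$ is nilpotent, $\bar c_0(z)\ge0$, and $A'(z)^\#Z=0$.*

*Proof* The first assertion follows from (H1) and (3.3). If $\bar c_0(z)<0$, then $y_0^k=O(\epsilon_k)$, so $Z_k\to0$ by Lemma 2.2(ii). Note that $y_0^k\nabla c_0^k=A'(z^k)^\#Z_k$. If $Z_k$ has a bounded subsequence, we obtain (a). Otherwise, divide the first relation in (3.3) by $\|Z_k\|$. The limit $Z$ has trace zero, so it is nilpotent by (C2). □

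## 4 A smoothing SQP algorithm

We use Fletcher's $\ell_1$ subproblem [10], with the weight $\rho$ on the objective as in [8]. For $W\succ0$ it reads

$$
\begin{aligned}
\min_{d,\xi}\quad&(\rho\nabla f(z)+w)^Td+\tfrac12d^TWd+\sum_i\xi_i\\
\text{s.t.}\quad&c_i(z)+\nabla c_i(z)^Td\le\xi_i,\quad\xi_i\ge0\qquad(0\le i\le l).
\end{aligned} \tag{4.1}
$$

Unlike in [16], every constraint is relaxed, so (4.1) always has a solution. Its multipliers $y\in[0,1]^{l+1}$ satisfy

$$
\rho\nabla f+w+Wd+\sum_iy_i\nabla c_i=0,\qquad
[c_i+\nabla c_i^Td]_+=y_i(c_i+\nabla c_i^Td). \tag{4.2}
$$

We measure stationarity by

$$
\Delta=d^TWd+\sum_i\big([c_i(z)]_+-y_ic_i(z)\big). \tag{4.3}
$$

The algorithm has a deterministic version D and a randomized version R. To *draw at radius* $\epsilon$ means to set $(E,w)$ equal to $\epsilon$ times a new independent uniform sample from the unit ball of $\mathbb R^{n\times n}\times\mathbb R^m$.

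**Algorithm 4.1**

*Step 0. (Initialization)* Choose $z^0$, $W_0\succ0$, $\rho_0>0$ and $\epsilon_0,\beta,\sigma\in(0,1)$. In version D, $(E_k,w_k)=0$ throughout. In version R, draw $(E_0,w_0)$ at radius $\epsilon_0$. Set $k=0$.

*Step 1. (Search direction)* Solve (4.1) with the current data to obtain $d^k$ and $y^k$. Compute $\Delta_k$ from (4.3) and $X_k,Z_k$ from (3.4). If $\Delta_k\le\epsilon_k$, go to Step 3.

*Step 2. (Line search)* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which the current merit function satisfies

$$
\Theta(z^k+td^k)\le\Theta(z^k)-\sigma t\Delta_k . \tag{4.4}
$$

Set $z^{k+1}=z^k+t_kd^k$ and go to Step 5.

*Step 3. (Smoothing update)* Set $z^{k+1}=z^k$ and $\epsilon_{k+1}=\beta\epsilon_k$. In version D, go to Step 4. In version R, go to Step 4 if

$$
\Gamma\Big(X_k,\frac{Z_k}{1+\|Z_k\|}\Big)\ge\frac1{\ln(1/\epsilon_k)}, \tag{4.5}
$$

and otherwise go to Step 5.

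*Step 4. (Penalty update)* If $\max_ic_i^k>\sqrt{\epsilon_k}$, set $\rho_{k+1}=\beta\rho_k$. In version R, draw $(E_{k+1},w_{k+1})$ at radius $\epsilon_{k+1}$, whether or not $\rho$ was reduced.

*Step 5.* Keep all parameters that were not updated. Choose $W_{k+1}\succ0$, increase $k$ by one and go to Step 1.

The condition on the matrices is assumption (A1) of [16].

**(H2)** There are $a_1,a_2>0$ with $a_1I\preceq W_k\preceq a_2I$ for all $k$.

**Proposition 4.1** *Fix $\epsilon,\rho,E,w$ and a bounded set of points $z$. Under (H2) there is $\bar t\in(0,1]$ such that (4.4) holds at all these points whenever $\Delta>\epsilon$ and $0<t\le\bar t$.*

*Proof* By (4.2) and (H2), the directions $d$ are bounded. The function

$$
\ell(d)=(\rho\nabla f+w)^Td+\sum_i[c_i+\nabla c_i^Td]_+
$$

is convex, and (4.2) gives $\ell(0)-\ell(d)=\Delta$. Uniform continuity of the gradients on bounded sets yields

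$$
\Theta(z+td)-\Theta(z)\le\ell(td)-\ell(0)+o(t)\le-t\Delta+o(t),
$$

uniformly in $z$ and $W$. Choose $\bar t$ so that the remainder is at most $(1-\sigma)\epsilon t$. □

## 5 Global convergence

Let $K$ be the set of iterations that reach Step 4, and let $K'\subset K$ be those at which $\rho$ is reduced. Finiteness of $K'$ corresponds to assumption (A2) of [16].

**Theorem 5.1** *Assume (H1) and (H2), and let $\{z^k\}$ be generated by version D.*

(i) *If $\{z^k\}$ has an accumulation point, then $\epsilon_k\to0$ and $K$ is infinite.*

(ii) *If $K'$ is finite, every accumulation point $z^*$ of $\{z^k\}_{k\in K}$ is feasible. Either $z^*$ is a KKT point, or it is singular with $(\nu,\mu)=0$ and a nilpotent $Z\ne0$.*

(iii) *If $K'$ is infinite, every accumulation point of $\{z^k\}_{k\in K'}$ is singular.*

(iv) *If $\{z^k\}$ is bounded and has no singular accumulation point, then $\rho_k$ is eventually constant and every accumulation point of $\{z^k\}_{k\in K}$ is a KKT point.*

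*At an accumulation point where the Jordan blocks of each active eigenvalue differ in size by at most one, these are limiting KKT or limiting singular points.*

*Proof* (i) Suppose that Step 3 is reached only finitely often. Then eventually the parameters are fixed and $\Delta_k>\epsilon$. The values $\Theta(z^k)$ decrease, and they converge because $\{z^k\}$ has an accumulation point. By (4.4), $t_k\to0$. But Proposition 4.1 gives $t_k\ge\beta\bar t$ along a convergent subsequence, a contradiction.

(ii) At an iteration that reaches Step 3 we have $\|W_kd^k\|^2\le a_2\Delta_k\le a_2\epsilon_k$. By (4.2) and (4.3), the relations (3.3) hold along these iterations. Apply Lemma 3.1 to a subsequence of $K$ converging to $z^*$. Here $(E,w)=0$, and $Z\in\mathcal C(A(z^*))$ by Theorem 2.1(i).

In case (b), $z^*$ is singular in the stated way. In case (a), let $\nu_j$ be the difference of the multipliers of $h_j$ and $-h_j$, and let $\mu$ collect those of $g$. The relations $y_i\bar c_i=[\bar c_i]_+$ show that (3.1) holds with $\rho=\lim\rho_k$.

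Since $K'$ is finite, $\rho>0$ and $\max_ic_i^k\le\sqrt{\epsilon_k}$ for large $k\in K$. So $z^*$ is feasible. In case (a), division by $\rho$ shows that it is a KKT point.

(iii) Argue in the same way along $K'$, now with $\rho=0$. It remains to show that $(\nu,\mu,Z)\ne0$ in case (a). On a further subsequence, one fixed index $i$ satisfies $c_i^k>\sqrt{\epsilon_k}$. By (3.3), $1-y_i^k\le\sqrt{\epsilon_k}$, so $y_i=1$.

If $i=0$, then $\operatorname{tr}Z=1$. If $c_i$ comes from $g$, a component of $\mu$ equals one. If $c_i=\pm h_j$, then (3.3) bounds the multiplier of $\mp h_j$ by $\sqrt{\epsilon_k}$, so $|\nu_j|=1$.

Part (iv) follows from (i)–(iii), and the last assertion follows from Theorem 2.1(ii). □

*Remark 5.1* The second alternative in (ii) requires an active stability constraint and a multiple active eigenvalue. It cannot occur if the spectral constraint is switched off by taking $A\equiv-2\delta I$. If we then include $\delta-\phi$ among the $g_i$, parts (i) and (ii) give the conclusion of [16, Theorem 5.1] for Algorithm 4.1. They also fix the sign of the multiplier of $\phi$, which the slack formulation in [16] leaves free.

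We now remove the restriction on the Jordan blocks. For this we need more smoothness.

**(H3)** The functions $f$ and $h$ are $C^2$, and $A$ is $C^\infty$. On each ball, $g_i+L\|\cdot\|^2$ is convex for some $L$.

**Theorem 5.2** *Assume (H1)–(H3), and let $\{z^k\}$ be generated by version R. With probability one, the following holds whenever $\{z^k\}$ is bounded. The set $K$ is infinite, and $(\epsilon_k,E_k,w_k)\to0$. Assertions (ii)–(iv) of Theorem 5.1 hold with "KKT" and "singular" replaced everywhere by "limiting KKT" and "limiting singular". No condition on the Jordan structure is needed.*

The proof uses two lemmas. The first shows that the test (4.5) certifies membership in $\mathcal N$, even though its threshold tends to zero.

**Lemma 5.1** *Let $X_k\to X$, $\epsilon_k\to0$ and $\hat Z_k\to\hat Z$, where $\hat Z_k$ is a nonnegative multiple of $Z_{\epsilon_k}(X_k)$. If $\Gamma(X_k,\hat Z_k)\ge1/\ln(1/\epsilon_k)$ for all $k$, then $\hat Z\in\mathcal N(X)$.*

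*Proof* Let $R$ bound the norms of the pairs $(X_k,\hat Z_k)$. For $t>0$, consider those $\epsilon>0$ for which some pair $(Y,Z)$ of norm at most $R$ satisfies

$$
Z\in\mathbb R_+Z_\epsilon(Y),\qquad\Gamma(Y,Z)\ge t,\qquad\operatorname{dist}\big((Y,Z),\operatorname{gph}\mathcal N\big)\ge t .
$$

Let $e(t)$ be the infimum of these numbers together with $1$. If $e(t)=0$, compactness gives a pair outside $\operatorname{gph}\mathcal N$ with $Z\in\mathcal D(Y)$ and $\Gamma(Y,Z)>0$. This contradicts Theorem 2.1(iii).

Thus $e$ is a positive semialgebraic function. Hence $e(t)\ge t^q$ for some $q$ and all small $t$ [3, Sect. 2.6]. With $t_k=1/\ln(1/\epsilon_k)$ we have $\epsilon_k=\exp(-1/t_k)<e(t_k)$ for large $k$. So $(X_k,\hat Z_k)$ is within distance $t_k$ of the closed set $\operatorname{gph}\mathcal N$. □

The second lemma ensures that the test is eventually passed. It combines transversality to Jordan strata, as in [1], with a dimension count in the spirit of [9].

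**Lemma 5.2** *Assume (H1) and (H3), and fix $\rho>0$. There is a Lebesgue null set $\Omega_\rho\subset\mathbb R^{n\times n}\times\mathbb R^m$ with the following property. In Lemma 3.1, if $\rho_k\to\rho$ and $(E,w)\notin\Omega_\rho$, then case (a) holds and $\Gamma(X,Z)>0$.*

*Proof* By semialgebraic choice and stratification [3], $\mathbb R^{n\times n}$ is a finite union of smooth semialgebraic manifolds $\mathcal M$ of the following kind. On $\mathcal M$ there is a complex Jordan decomposition $X=S(X)J(X)S(X)^{-1}$ with fixed block structure. The matrix $S$ and the distinct eigenvalues $\lambda_j$ are smooth on $\mathcal M$. The active indices and the sign of $\alpha+\delta$ are constant on $\mathcal M$.

Let $T$ be tangent to $\mathcal M$ at $X$, and let dots denote derivatives along $T$. With the spectral projectors $\Pi_j$,

$$
T=\dot SS^{-1}X-X\dot SS^{-1}+\sum_j\dot\lambda_j\Pi_j .
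$$

Suppose that $Z$ is real and commutes with $X$, and that the numbers $\operatorname{tr}(Z\Pi_j)$ are real and vanish for inactive $j$. Every real $Z\in\mathcal C(X)$ qualifies. Taking real parts, we obtain

$$
\operatorname{tr}(ZT)=\dot\alpha\operatorname{tr}Z. \tag{5.1}
$$

*Case (b).* Here $Z\ne0$, $\operatorname{tr}Z=0$ and $A'(z)^\#Z=0$. By (5.1), $E$ is a critical value of the $C^\infty$ map $(z,X)\mapsto X-A(z)$ on $\mathbb R^m\times\mathcal M$. By Sard's theorem, such $E$ form a null set.

*Case (a).* Put $\chi=1$ if $\alpha+\delta>0$ on $\mathcal M$, and $\chi=0$ otherwise. Define

$$
\mathcal L(X)=\{Z\in\mathbb R^{n\times n}:\operatorname{tr}(ZT)=\chi\dot\alpha\ \text{ for all }T\text{ tangent to }\mathcal M\text{ at }X\}.
$$

This affine space has dimension $n^2-\dim\mathcal M$. By (5.1) it contains the matrix $Z$ of case (a). Indeed, $\operatorname{tr}Z=y_0=\chi$ if $\alpha+\delta\ne0$, and $\dot\alpha=0$ otherwise.

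We claim that $\Gamma(X,\cdot)$ does not vanish identically on $\mathcal L(X)$. Take a Jordan basis that is closed under complex conjugation. Let $D$ act as a real scalar on each Jordan block, with equal scalars on conjugate blocks. Choose the scalars distinct within each eigenvalue and such that $\operatorname{tr}(D\Pi_j)=0$ for all $j$. Then

$$
Z^\circ=D+\chi\,\Pi/\operatorname{tr}\Pi
$$

is real, and it lies in $\mathcal L(X)$ by (5.1). For small $\tau\ne0$, different Jordan blocks of $X+\mathrm i\tau Z^\circ$ have different eigenvalues. So $\Gamma(X,Z^\circ)>0$, which proves the claim.

Consequently, the semialgebraic set

$$
\mathcal B=\{(X,Z):X\in\mathcal M,\ Z\in\mathcal L(X),\ \Gamma(X,Z)=0\}
$$

has dimension at most $n^2-1$.

Next fix a ball. Let $\mathcal G$ consist of the pairs $(z,v)$ with $z$ in the ball and

$$
v=\rho\nabla f(z)+\sum_{i\ge1}y_i\zeta_i,\qquad\zeta_i\in\partial\bar c_i(z),\quad y_i\in[0,1],\quad y_i\bar c_i(z)=[\bar c_i(z)]_+ .
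$$

Put $\Psi=\rho f+\sum_{i\ge1}[\bar c_i]_+$. By (H3) and $[\bar c_i]_+\ge y_i\bar c_i$, there is $L$ such that

$$
\Psi(z')\ge\Psi(z)+v^T(z'-z)-L\|z'-z\|^2
$$

for $(z,v)\in\mathcal G$ and $z'$ in the ball. Adding two such inequalities gives $(v-v')^T(z-z')\ge-2L\|z-z'\|^2$ on $\mathcal G$. Hence $a=v+(2L+1)z$ satisfies $\|a-a'\|\ge\|z-z'\|$. So $\mathcal G$ is a Lipschitz image of a subset of $\mathbb R^m$. This is Minty's parametrization [15].

If case (a) holds with $\Gamma(X,Z)=0$, then

$$
(E,w)=\big(X-A(z),\ -v-A'(z)^\#Z\big)
$$

for a point of some $\mathcal G\times\mathcal B$. This map is locally Lipschitz. Its domain is covered by countably many Lipschitz images of subsets of $\mathbb R^{m+n^2-1}$, so its image is null. Take the union over all strata and over countably many balls covering $\mathbb R^m$. □

*Proof of Theorem 5.2* Let $\Omega$ be the union of the sets $\Omega_\rho$ for $\rho\in\{\rho_0\beta^j:j\ge0\}$. There are countably many samples and countably many possible radii. So, almost surely, no draw lies in $\Omega$. Fix such an outcome for which $\{z^k\}$ is bounded.

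The proof of Theorem 5.1(i) shows that Step 3 is reached infinitely often. Thus $\epsilon_k\to0$, and (3.3) holds along these iterations.

Suppose that $K$ is finite. Then $(\rho_k,E_k,w_k)$ is eventually constant. By Lemmas 3.1 and 5.2, along a subsequence of the iterations that reach Step 3 we have $(X_k,Z_k)\to(X,Z)$ with $\Gamma(X,Z)>0$. The left side of (4.5) then has a positive limit, while the right side tends to zero. So the test is passed infinitely often, a contradiction.

Thus $K$ is infinite and $(E_k,w_k)\to0$. The proofs of Theorem 5.1(ii) and (iii) now apply unchanged. In both cases of Lemma 3.1, the matrix $Z$ is a positive multiple of a limit of $Z_k/(1+\|Z_k\|)$ along $K$. By (4.5) and Lemma 5.1, $Z\in\mathcal N(A(z^*))$. This gives the limiting versions of (ii) and (iii), and hence that of (iv). □

## 6 An example

Consider one machine connected to an infinite bus. The variables are the angle $\vartheta$, the speed $\omega$, the power $u_1$ and the damping $u_2$. For $0<\delta<1$, we maximize the transferred power subject to equilibrium and stability:

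$$
f=-u_1,\qquad h=\begin{pmatrix}\omega\\u_1-\sin\vartheta-u_2\omega\end{pmatrix},\qquad
A=\begin{pmatrix}0&1\\-\cos\vartheta&-u_2\end{pmatrix}.
$$

Neither static stability constraint in [16, (2.6)] can be satisfied. The first requires $A+A^T\prec0$, but this matrix has a zero diagonal entry. The second requires $\|C\|_1<1$ for $C=(A-sI)^{-1}(A+sI)$ with a parameter $s>0$. It would force $\alpha(A)<0$, that is, $a:=\cos\vartheta>0$ and $u_2>0$. We have

$$
C=\frac1{s^2+su_2+a}\begin{pmatrix}a-s^2-su_2&-2s\\2sa&a+su_2-s^2\end{pmatrix}.
$$

The first column has $\ell_1$ norm below one only if $s<1$, and the second only if $s>1$.

In contrast, the exact constraint holds precisely when $u_2\ge2\delta$ and $\cos\vartheta\ge\delta(u_2-\delta)$. The global minimizers are therefore

$$
\omega=0,\qquad u_2=2\delta,\qquad\cos\vartheta=\delta^2,\qquad u_1=\sin\vartheta=\sqrt{1-\delta^4}. \tag{6.1}
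$$

There $A$ has a Jordan block of order two. Lowering $\cos\vartheta$ by $t$ raises $\alpha$ by $\sqrt t$, so the constraint is not Lipschitz at the solutions.

We now solve (3.1), either with $\rho=0$, or with $\rho=1$ at a feasible point. By (C1), $Z=b_0I+bA$ with real $b_0,b$. The four components of the first equation give

$$
\nu_2=\rho,\qquad\nu_1=\rho u_2,\qquad Z=b(A+u_2I),\qquad b\sin\vartheta=\rho\cos\vartheta .
$$

At a singular point or a KKT point, it follows that $b\ne0$ and $\cos\vartheta\ne0$. The eigenvalues of $Z$ are $-b$ times those of $A$, so $Z$ is invertible. By (C1) and (C2), both eigenvalues of $A$ are active and real, and hence equal to some $\lambda$. By (C3), $b>0$, and then $\lambda<0$ by (C2).

If $\rho=0$, then $\sin\vartheta=0$ and $\lambda^2=\cos\vartheta=1$. So $\lambda=-1<-\delta$, which contradicts $Z\ne0$. Hence there are no singular points. If $\rho=1$, then $\lambda=-\delta$ and $\sin\vartheta>0$, which is (6.1).

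By Theorem 5.1(iv), in every bounded run of version D satisfying (H2), the penalty parameter settles and all accumulation points along $K$ are global minimizers. The sign condition from Lemma 2.3 is essential here. Without it, the global maximizers would also count as KKT points.

## 7 Conclusions

The convergence theorem of [16] extends, for a modified algorithm, from Lipschitz sufficient conditions for stability to the spectral abscissa constraint itself. For bounded iterates, an extended Mangasarian–Fromovitz condition makes the penalty parameter settle and yields KKT accumulation points. The deterministic method gives multipliers in an explicit cone. Under (H3), the randomized method almost surely gives multipliers in the limiting cone for every Jordan structure.

As in [16], the conclusions concern a specified subsequence. We have made no numerical experiments, and the test (4.5) was chosen for the proof rather than for efficiency. We do not know whether $\mathcal D(X)=\mathcal N(X)$ for all $X$. A positive answer would make the randomization unnecessary.
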